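# Exact Worst-Case Ratios for Transient Fairness in Diagonally Dominant Resource Sharing Networks under Shortage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ saturating agents that compete for a limited resource through an M-matrix, as buildings do in a district heating network. Existing fairness guarantees for this model concern equilibria. We let the disturbance vary arbitrarily in time and ask for the narrowest band that contains all states at all times. We determine the best worst-case performance ratios exactly, up to an arbitrarily small additive error. The result holds for column diagonally dominant networks and for disturbances under which a closed valve never yields a surplus.

Compared with the worst fair equilibrium that the disturbance passes through, the best ratio is $n$ without communication. It is $1$ with a rank-one anti-windup signal and sufficiently high gains. Compared with a planner who knows the future, the best ratio is $n$. No deterministic causal controller does better, even if it is centralized, knows the model and measures the disturbance, and uncoordinated control already attains this value.

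## 1. Introduction

This paper concerns fair sharing of a limited resource while demand is changing. The motivating example is a cold spell in a district heating network. Buildings near the plant can take so much flow that peripheral buildings become cold. Occupants care about the worst temperature reached during the spell, and the network need not be near an equilibrium when it occurs.

We use the model of Agner, Kergus, Rantzer, Tarbouriech and Zaccarian [1], with a time-varying disturbance:
$$
\dot x=-x+Bv+w(t),\qquad v=\operatorname{sat}(u)\in V=[-1,1]^n. \tag{1}
$$
The state $x$ collects the deviations of $n\ge2$ agents from their references, and $B$ is an M-matrix.

For constant $w$ satisfying certain conditions, [1] shows that PI controllers coupled by a rank-one anti-windup signal have an equilibrium minimizing $\|x\|_\infty$. Decentralized PI control globally stabilizes an equilibrium that instead minimizes a weighted 1-norm [2]. Agner and Rantzer [3] extend these results to nonlinear interconnections, and prove global stability of the coordinated controller when the disturbance can be rejected. All of these guarantees assume constant $w$, and both [1] and [2] leave transient performance open. Our question is how much of the equilibrium advantage of coordination can be guaranteed along trajectories.

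We measure a trajectory by the width of the band that contains all its states. For a trajectory that starts at zero and never exceeds the reference, this is $\sup_t\|x(t)\|_\infty$. We compare it with two benchmarks: the largest equilibrium cost of [1] among the values $w(t)$, and the best width achievable in hindsight. Suppose that $\mathbf 1^TB\ge0$ and $w(t)\le B\mathbf 1$, and allow an arbitrarily small additive error. Theorem 5 gives the following optimal worst-case ratios for deterministic controllers.

| Benchmark | No communication | One broadcast scalar | Any causal controller |
|---|---|---|---|
| Worst fair equilibrium | $n$ | $1$ | $1$ |
| Best trajectory in hindsight | $n$ | $n$ | $n$ |

The table rests on two main contributions. The first is a rank-one anti-windup controller that bounds the largest deficit at every instant by a filtered version of the equilibrium cost, up to errors that vanish with suitably increasing gains (Theorem 1). This holds for every nonsingular M-matrix, however fast $w$ varies. The controller uses a positive vector $\eta$ with $\eta^TB\ge0$, but not the entries of $B$. It differs from the controller of [1], whose stability conjecture we do not address.

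The second contribution is the lower bound $n$ against hindsight (Theorem 4). It uses rapidly varying disturbances on a network of the same diagonal-minus-rank-one form as the example in [1]. Thus coordination removes the entire worst-case loss against the first benchmark, and none of it against the second.

The closest results on hindsight benchmarks come from scheduling. For one server and $n$ queues, the optimal competitive ratio for the longest queue is $\Theta(\log n)$ [4, 5]. For rate-limited traffic on trees, central coordination permits buffers independent of the network size [6]. These results might suggest that coordination also helps here. On the other hand, the variable-processor cup game has backlog $\Theta(n)$ [7, 8]. That bound relies on a scheduler that must serve whole units, a restriction absent from (1). We borrow from it the idea of holding all but some tied agents at an input limit. We obtain the exact constant by letting one dual price follow a random walk. The matching upper bound is a version of the classical minimality property of the Harrison–Reiman reflection map [9, 10].

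Section 2 states the problem and the controller. Section 3 bounds the coordinated trajectories. Section 4 treats the hindsight benchmark and proves the table. Section 5 evaluates the bounds on an example, and Section 6 concludes.

*Notation:* $M_i$ is row $i$ of $M$, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. We write $[a]_+=\max(a,0)$, $\operatorname{sat}(a)=\max(-1,\min(1,a))$, $\operatorname{dz}(a)=a-\operatorname{sat}(a)$ and $\operatorname{sign}(0)=0$. These functions, absolute values and inequalities act entrywise. Disturbances are bounded and measurable, and states are locally absolutely continuous. Relations involving inputs or derivatives hold almost everywhere.

## 2. System Description and Problem Formulation

### 2.1 System Description

The matrix $B$ is a nonsingular M-matrix: its off-diagonal entries are nonpositive and $M=B^{-1}\ge0$. Put $m=M\mathbf 1>0$. Since $Bm=\mathbf 1$, the sign pattern of $B$ gives, for any vector $y$ and scalar $s$,
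$$
y\le sm,\quad y_i=sm_i\qquad\Longrightarrow\qquad (By)_i\ge s. \tag{2}
$$
The same holds with both inequalities reversed.

We fix weights $\eta$ such that
$$
\eta\ge\mathbf 1,\qquad \eta^TB\ge0, \tag{3}
$$
and put $N=\mathbf 1^T\eta$. A multiple of $M^T\mathbf 1$ always qualifies. Such weights are also used in [2, 3]. If $\eta_i$ is proportional to the heat capacity of building $i$, then (3) says that opening a valve does not reduce the total heat delivered.

Let $\mathcal B_n$ be the set of nonsingular M-matrices with $\mathbf 1^TB\ge0$, that is, the column diagonally dominant ones. For these we take $\eta=\mathbf 1$, so $N=n$.

Some of our results require the following assumption.

**Assumption 1.** $w(t)\le B\mathbf 1$ for all $t$.

Equivalently, $(Bv+w)_i\le0$ for every $v\in V$ with $v_i=-1$. A building with a closed valve is then never heated above its reference. The assumption limits neither the depth of a shortage nor its rate of change.

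### 2.2 Problem Formulation

The optimal equilibrium cost studied in [1] is
$$
\gamma(w)=\min_{v\in V}\|Bv+w\|_\infty .
$$
For a time-varying disturbance, define
$$
\Gamma(w)=\sup_{t\ge0}\gamma(w(t)),\qquad
\rho(t)=\int_0^te^{-(t-t')}\gamma(w(t'))\,dt'\le\Gamma(w). \tag{4}
$$
For a trajectory with $x(0)=0$, define its width by
$$
W(x)=\sup_{t,i}x_i(t)-\inf_{t,i}x_i(t).
$$
It lies between $\sup_t\|x(t)\|_\infty$ and twice that value. Let $\operatorname{OPT}(w)$ be the infimum of $W(x)$ over all measurable inputs $v(t)\in V$. These inputs may be chosen with knowledge of the whole disturbance.

A *causal controller* is a deterministic map $w\mapsto v$ such that disturbances agreeing on $[0,t]$ produce inputs agreeing on $[0,t]$. This includes every well-posed deterministic feedback law started from a fixed initial state. A *decentralized controller* consists of $n$ separate well-posed feedback loops $x_i\mapsto v_i$. In a *broadcast controller*, these loops also receive one common scalar signal. Controllers in all three classes may depend on $B$.

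**Definition 1.** A class of controllers *achieves the ratio* $c\ge0$ against a benchmark $J\in\{\Gamma,\operatorname{OPT}\}$ if the following holds. For every $B\in\mathcal B_n$ and $\delta>0$, the class contains a controller such that
$$
W(x)\le c\,J(w)+\delta
$$
for $x(0)=0$ and all $w$ satisfying Assumption 1.

**Problem 1.** Find the smallest achievable ratio for each class and each benchmark.

### 2.3 Proposed Feedback Controller

Fix a coordination gain $\beta\ge0$ and a tolerance $\varepsilon>0$. The broadcast signal is the set-point $\theta$ determined by
$$
\theta=-\beta\sum_i\eta_i[\theta-x_i]_+ . \tag{5}
$$
The left side is strictly increasing in $\theta$ and the right side is nonincreasing. The solution is unique, nonpositive and Lipschitz in $x$. For $\beta=0$ we have $\theta=0$, and no communication is needed.

Each agent may use any local law satisfying
$$
x_i<\theta-\varepsilon\ \Longrightarrow\ v_i=1,\qquad
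x_i>\theta+\varepsilon\ \Longrightarrow\ v_i=-1. \tag{6}
$$
Our bounds hold for every trajectory obeying (6), whatever the input does inside the tolerance band.

One choice is $u_i=1+2(\theta-x_i)/\varepsilon$. Together with (5), this reads
$$
u=\mathbf 1-\tfrac2\varepsilon x-\beta\,\mathbf 1\eta^T[\operatorname{dz}(u)]_+ . \tag{7}
$$
The last term is a one-sided, weighted form of the rank-one signal of [1], applied at the controller output. Another choice is the anti-windup PI controller
$$
u_i=k_i(\theta-x_i)+\zeta_i,\qquad T_i\dot\zeta_i=\operatorname{sat}(u_i)-\zeta_i,
$$
with $k_i\ge2/\varepsilon$, any $T_i>0$ and $|\zeta_i(0)|\le1$. It satisfies (6) because $|\zeta_i|\le1$ for all time. Both choices give Lipschitz closed loops. Bounded errors in measuring $\theta-x_i$ are covered by increasing $\varepsilon$.

## 3. Closed-Loop Trajectories

We will repeatedly differentiate a maximum of affine functions of $x(t)$. At any time when both $x$ and the maximum are differentiable, the derivative of the maximum equals that of every function attaining it. This is because their difference has a minimum at that time.

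### 3.1 A Lyapunov Function

Let $\beta>0$, and write $q=-x$, $r=-\theta$ and $\alpha=1/\beta$. Define
$$
P=\{p:0\le p\le\eta\},\qquad a(p)=\alpha+\mathbf 1^Tp .
$$
Equation (5) becomes $\alpha r=\sum_i\eta_i[q_i-r]_+=\max_{p\in P}p^T(q-r\mathbf 1)$. Since $\eta\ge\mathbf 1$, it follows that
$$
r=\max_{p\in P}\frac{p^Tq}{a(p)}\le\|q\|_\infty,\qquad \max_iq_i\le(1+\alpha)r. \tag{8}
$$

We would like the input to maximize $p^TBv$ for the maximizing $p$ in (8). This can fail for agents inside the tolerance band, and a fast disturbance can exploit the failure repeatedly. We therefore perturb $r$ so that the coefficient $(B^Tp)_i$ vanishes for all such agents. The aim resembles the geometric condition of Dupuis and Ishii for Skorokhod problems [11].

Set
$$
\chi=\big\||B|m\big\|_\infty,\qquad C=(1+\beta N)^{\chi+1},\qquad
\nu(p)=m^T|B^Tp|,\qquad \mu(p)=\alpha+\frac{\nu(p)}{\chi}.
$$
For $p\in P$ we have $\nu(p)\le p^T|B|m\le\chi\mathbf 1^Tp$. Hence $\alpha\le\mu(p)\le a(p)\le\alpha+N$. On $[\alpha,\alpha+N]$, consider the convex function
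$$
f(\mu)=\varepsilon\mu\left[\Big(\frac{\alpha+N}{\mu}\Big)^{\chi+1}-1\right].
$$
Direct calculation gives
$$
0\le\frac{f(\mu)}\mu\le C\varepsilon,\qquad
-\frac{f'(\mu)}\chi=\frac{f(\mu)}\mu+\varepsilon+\frac\varepsilon\chi . \tag{9}
$$
Our Lyapunov function is the Lipschitz function
$$
\Psi(q)=\max_{p\in P}\frac{p^Tq+f(\mu(p))}{a(p)} . \tag{10}
$$

**Lemma 1.** We have $r\le\Psi(q)\le r+C\varepsilon$. If $v\in V$ satisfies (5)–(6) and $p$ attains the maximum in (10), then
$$
p^TBv=\max_{v'\in V}p^TBv'.
$$

*Proof.* Write $\mu=\mu(p)$ and $s=-f'(\mu)/\chi>0$. From (8), $f\ge0$ and $\mu\le a(p)$, we obtain
$$
r\le\Psi\le r+f(\mu)/\mu. \tag{11}
$$
Together with (9), this proves the first claim.

Put $z=q-\Psi\mathbf 1$. Every $p'\in P$ satisfies $p'^Tz+f(\mu(p'))\le\alpha\Psi$, with equality at $p$. Convexity of $f$ gives
$$
f(\mu(p'))\ge f(\mu)-s\big(\nu(p')-\nu(p)\big).
$$
Therefore $p$ maximizes the concave function $p'\mapsto p'^Tz-s\,m^T|B^Tp'|$ over $P$. By the subgradient optimality condition, there is a vector $\lambda$ with
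$$
|\lambda|\le sm,\qquad \lambda_i=sm_i\operatorname{sign}\big((B^Tp)_i\big)\ \text{ whenever }(B^Tp)_i\ne0,
$$
such that $p$ maximizes $p'^T(z-B\lambda)$ over $P$.

Suppose $(B^Tp)_i>0$. The sign pattern of $B$ forces $p_i>0$, so $z_i\ge(B\lambda)_i$. By (2), $(B\lambda)_i\ge s$. Then (9) and (11) give
$$
q_i\ge\Psi+s>r+\varepsilon,
$$
and (6) gives $v_i=1$.

Suppose instead that $(B^Tp)_i<0$. Then $p_i<\eta_i$, since $p_i=\eta_i$ would imply $(B^Tp)_i\ge(B^T\eta)_i\ge0$. Thus $z_i\le(B\lambda)_i\le-s$, and
$$
q_i\le\Psi-s\le r+f(\mu)/\mu-s<r-\varepsilon.
$$
Hence $v_i=-1$. The two cases show that $p^TBv=\|B^Tp\|_1$, which is the maximum over $V$. ∎

### 3.2 Fairness at All Times

**Theorem 1.** Let $B$ be a nonsingular M-matrix, let $\eta$ satisfy (3), and let $\beta,\varepsilon>0$. For every disturbance, every trajectory of (1), (5), (6) and every $t\ge0$,
$$
\min_ix_i(t)\ge-\Big(1+\frac1\beta\Big)\Big(e^{-t}\|x(0)\|_\infty+\rho(t)+C\varepsilon\Big). \tag{12}
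$$
Under Assumption 1, and also when $\beta=0$,
$$
\max_ix_i(t)\le\max\big(\varepsilon,\ e^{-t}\|x(0)\|_\infty\big). \tag{13}
$$

*Proof.* Let $p$ attain the maximum in (10) at time $t$. There is $v'\in V$ with $Bv'+w(t)\ge-\gamma(w(t))\mathbf 1$. Lemma 1 therefore gives
$$
p^T(Bv+w)\ge-\gamma(w)\,\mathbf 1^Tp .
$$
Since $\dot q=-q-Bv-w$, for almost every $t$ we have
$$
\dot\Psi=\frac{p^T\dot q}{a(p)}
\le-\frac{p^Tq}{a(p)}+\gamma(w)
\le-\Psi+C\varepsilon+\gamma(w).
$$
Initially $\Psi\le\|x(0)\|_\infty+C\varepsilon$. Integrating and using $\max_iq_i\le(1+\alpha)\Psi$ proves (12).

If $x_i>\varepsilon$, then $v_i=-1$, because $\theta\le0$. Assumption 1 then gives $\dot x_i\le-x_i$, which proves (13). ∎

The error terms are made small by first choosing $\beta$ large and then $\varepsilon$ small. The constant $C$ does not depend on the disturbance or the time horizon. It can, however, be very large, and we have not tried to optimize it.

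### 3.3 Disturbances of Both Signs

In [1], the disturbance is restricted by the condition
$$
\max_i\frac{M_iw-1}{m_i}\le\min_i\frac{M_iw+1}{m_i}, \tag{14}
$$
which allows a surplus as well as a shortage. When (14) holds at every time, a broadcast based on the weighted mean gives a two-sided bound without Assumption 1.

**Theorem 2.** Suppose that $\eta^TB>0$ and that $w(t)$ satisfies (14) for all $t$. Replace (5) by
$$
\theta=2\varepsilon\operatorname{dz}\Big(\frac{\bar x}{2\varepsilon}\Big),\qquad \bar x=\frac{\eta^Tx}N,
$$
and let $\kappa=\min_i(\eta^TB)_im_i/N$. Every trajectory of (1), (6) with $x(0)=0$ satisfies
$$
\|x(t)\|_\infty\le\rho(t)+(1+3\chi/\kappa)\,\varepsilon\qquad\text{for all }t\ge0.
$$

*Proof.* Put $y_i=M_ix/m_i$. This is a convex combination of the entries of $x$, and
$$
\dot y_i=-y_i+\frac{M_iw+v_i}{m_i}. \tag{15}
$$
Applying $M_i/m_i$ to a vector $Bv'+w$ of norm $\gamma(w)$ shows that
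$$
\frac{M_iw+1}{m_i}\ge-\gamma(w),\qquad\frac{M_iw-1}{m_i}\le\gamma(w). \tag{16}
$$
Let $y_-=\min_iy_i$, $y_+=\max_iy_i$ and $\Delta=y_+-y_-$. By (2) applied to $Mx$, an agent attaining $y_-$ has $x_i\le y_-$, and an agent attaining $y_+$ has $x_i\ge y_+$. Moreover, $\bar x$ is a convex combination of the $y_i$ with weights $(\eta^TB)_im_i/N$. Hence
$$
y_-+\kappa\Delta\le\bar x\le y_+-\kappa\Delta. \tag{17}
$$

We have $\theta\ge\min(0,\bar x+2\varepsilon)$. Thus, if $y_-<-\varepsilon$, an agent attaining $y_-$ has $x_i<\theta-\varepsilon$ and $v_i=1$. By (15) and (16), $\dot y_-\ge-y_--\gamma(w)$ at such times. Integrating from the last time at which $y_-=-\varepsilon$, and arguing symmetrically for $y_+$, gives $\|y(t)\|_\infty\le\rho(t)+\varepsilon$.

We also have $|\theta-\bar x|\le2\varepsilon$. If $\kappa\Delta>3\varepsilon$, then (17) forces $v_i=1$ at agents attaining $y_-$ and $v_i=-1$ at agents attaining $y_+$. By (14) and (15), $\dot\Delta\le-\Delta$ at such times. Therefore $\Delta\le3\varepsilon/\kappa$ for all time. Finally,
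$$
|x_i-y_i|=\Big|\sum_jB_{ij}m_j(y_j-y_i)\Big|\le\chi\Delta,
$$
which completes the proof. ∎

## 4. Optimality

A planner can do much better than $\Gamma(w)$ by using the agents as storage during short peaks. We now compare feedback with such a planner.

### 4.1 An Upper Bound without Coordination

The following proof adapts the minimality argument for fluid queueing networks [9, 10] to (1) and (6).

**Theorem 3.** Let $\eta$ satisfy (3), let $\beta=0$, and let Assumption 1 hold. Every trajectory of (1), (5), (6) with $x(0)=0$ satisfies
$$
W(x)\le N\big(\operatorname{OPT}(w)+2\varepsilon\big).
$$

*Proof.* Let $x^*$ be the trajectory from zero under any input $v^*$. Put $U=\sup_{t,i}x_i^*(t)$ and $D=-\inf_{t,i}x_i^*(t)$, both of which are nonnegative. The vector $\phi=M(x^*-x)$ satisfies
$$
\dot\phi=-\phi+v^*-v,\qquad\phi(0)=0.
$$
Let $s=\max_i\phi_i/m_i$. By (2), any maximizing agent has $x_i^*-x_i\ge s$. If $s>U+\varepsilon$, this agent has $x_i<-\varepsilon$, so $v_i=1$ and $\dot\phi_i<0$. It follows that $\phi\le(U+\varepsilon)m$ for all time. By (3),
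$$
\eta^T(x^*-x)=\eta^TB\phi\le N(U+\varepsilon),
$$
and therefore
$$
\sum_i\eta_i(\varepsilon-x_i)\le N(U+D+2\varepsilon).
$$
Each summand is nonnegative by (13), and $\eta_i\ge1$. Thus $0\le\varepsilon-x_i\le N(W(x^*)+2\varepsilon)$ for all $i$ and $t$. Taking the infimum over $v^*$ proves the claim. ∎

### 4.2 A Lower Bound for All Causal Controllers

Consider $n-1$ central agents, each of which draws resource away from one peripheral agent:
$$
B_0=\begin{pmatrix}I_{n-1}&0\\-\mathbf 1^T&n\end{pmatrix}\in\mathcal B_n,\qquad B_0\mathbf 1=\mathbf 1.
$$
We first omit the decay term and study
$$
\dot\xi=B_0v+\omega,\qquad\xi(0)=0. \tag{18}
$$

**Lemma 2.** For each $0<c<n$, there are an integer $L$ and a finite set of piecewise constant disturbances $\omega\le\mathbf 1$ on $[0,2L]$ with two properties.

1. Each disturbance admits an input that keeps $\|\xi(t)\|_\infty\le1$.
2. Every causal controller has $W(\xi)>2c$ on at least one of them.

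*Proof.* For $j\in\{0,\dots,n\}$, define a price vector and an input by
$$
p^j=(1,2,\dots,n-1,j)^T,\qquad
v^j=\big(\operatorname{sign}(1-j),\dots,\operatorname{sign}(n-1-j),1\big)^T.
$$
We have
$$
B_0^Tp^j=(1-j,\dots,n-1-j,\ nj)^T.
$$
Thus $v^j$ maximizes $(p^j)^TB_0v$ over $V$. If $0<j<n$, then $v^j+e_j$ and $v^j-e_j$ are maximizers too.

*The disturbances.* There is one disturbance for each path $j_0,\dots,j_L$ in $\{0,\dots,n\}$ with steps $\sigma_k=j_{k+1}-j_k\in\{-1,1\}$. We construct it together with a planner's input $v^*$ and trajectory $\xi^*$. For $0\le k<L$, round $k$ occupies $[2k,2k+2)$. Write $j=j_k$ and put
$$
g_k=\begin{cases}
-\xi_j^*(2k)\,e_j-\xi_n^*(2k)\,e_n,&0<j<n,\\
\big(\sigma_k-\xi_n^*(2k)\big)e_n,&j\in\{0,n\}.
\end{cases}
$$

- On $[2k,2k+1)$, set $\omega=-B_0v^j+g_k$ and $v^*=v^j$.
- On $[2k+1,2k+2)$, set $\omega=-B_0v^j$. Set $v^*=v^j-\sigma_ke_j$ if $0<j<n$, and $v^*=v^j$ otherwise.

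If $0<j<n$, the first half of the round moves $\xi_j^*$ and $\xi_n^*$ linearly to zero. Since $B_0e_j=e_j-e_n$, the second half moves them to $-\sigma_k$ and $\sigma_k$. If $j\in\{0,n\}$, the first half moves $\xi_n^*$ to $\sigma_k$, where it stays. In both cases all other entries are constant. Hence
$$
\|\xi^*(t)\|_\infty\le1,\qquad \xi_n^*(2k+2)=\sigma_k, \tag{19}
$$
which proves property 1.

The disturbances satisfy $\omega\le\mathbf 1$. Indeed, for $i<n$ with $i\ne j$ we have $\omega_i=-v_i^j\le1$. For $i=j<n$ we have $v_j^j=0$, so $|\omega_j|\le1$. For the last agent, $\omega_n\le-n+(n-1)+2=1$.

At $j_k\in\{0,n\}$, the step $\sigma_k$ is forced. Consequently, $\omega$ on $[0,2k+2)$ depends only on $j_0,\dots,j_k$. In an interior round, the planner acts on $\sigma_k$ before the disturbance reveals it.

*A pathwise inequality.* Suppose that some causal controller has $W(\xi)\le2c$ for every path. Put $h_k=\xi_n(2k+2)$, which depends only on $j_0,\dots,j_k$. During round $k$,
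$$
\frac d{dt}(p^{j_k})^T(\xi^*-\xi)=(p^{j_k})^TB_0(v^*-v)\ge0.
$$
At the end of the round, we replace $p^{j_k}$ by $p^{j_{k+1}}=p^{j_k}+\sigma_ke_n$. By (19), this changes the inner product by $1-\sigma_kh_k$. Summing over all rounds gives
$$
L-\sum_{k=0}^{L-1}\sigma_kh_k\le(p^{j_L})^T\big(\xi^*(2L)-\xi(2L)\big)\le3n^3. \tag{20}
$$
The last bound uses $\mathbf 1^Tp^j\le n^2$ and $\|\xi^*-\xi\|_\infty\le1+2n$.

*Averaging over paths.* Let the path be a simple random walk, reflected at $0$ and $n$ and started in its stationary distribution. This distribution gives mass $1/(2n)$ to each endpoint and $1/n$ to each interior point. The controller remains deterministic.

When $j_k$ is interior, $\sigma_k$ has mean zero given $j_0,\dots,j_k$. The interior rounds therefore contribute zero to the expectation of $\sum_k\sigma_kh_k$.

Let $K_0$ and $K_n$ count the rounds at $0$ and at $n$. At $0$ we have $\sigma_kh_k\le\sup_{t,i}\xi_i(t)$, and at $n$ we have $\sigma_kh_k\le-\inf_{t,i}\xi_i(t)$. These two bounds are nonnegative and sum to at most $2c$. The endpoint rounds thus contribute at most
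$$
2c\max(K_0,K_n)=c\big(K_0+K_n+|K_0-K_n|\big).
$$
Stationarity gives $\mathbb E(K_0+K_n)=L/n$. Furthermore,
$$
K_0-K_n=j_L-j_0-\sum_{k:\,0<j_k<n}\sigma_k.
$$
The last sum consists of martingale differences and has second moment at most $L$. Hence $\mathbb E|K_0-K_n|\le n+\sqrt L$. Taking expectations in (20) yields
$$
\Big(1-\frac cn\Big)L\le3n^3+c\big(n+\sqrt L\big).
$$
This is false for large $L$, with a threshold depending only on $n$ and $c$. Property 2 follows. ∎

We now transfer the lemma to (1), with a strictly positive inverse as assumed in [1].

**Theorem 4.** For every $n\ge2$ and $0<c<n$, there are a matrix $B\in\mathcal B_n$ and a finite set of piecewise constant disturbances satisfying Assumption 1 such that, with $x(0)=0$:

1. each disturbance admits an input that keeps $\|x(t)\|_\infty\le1$ for all $t$, so that $\operatorname{OPT}(w)\le2$;
2. every causal controller has $W(x)\ge2c$, and hence $\sup_t\|x(t)\|_\infty\ge c$, on at least one of them.

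The matrix can be chosen as a diagonal matrix minus $d\mathbf 1^T$, with $d>0$, $\mathbf 1^TB>0$ and $B^{-1}>0$.

*Proof.* Apply Lemma 2 with some $c'\in(c,n)$. For $\tau>0$, put
$$
B_\tau=B_0+\tau\big((n+1)I-\mathbf 1\mathbf 1^T\big).
$$
This is a diagonal matrix minus $(e_n+\tau\mathbf 1)\mathbf 1^T$. It has negative off-diagonal entries and positive column sums, so it is an M-matrix with strictly positive inverse. Also, $B_\tau\mathbf 1=(1+\tau)\mathbf 1$.

Let $B=B_\tau/\tau$. Let $w(t)=\omega(t/\tau)/\tau$ for $t<2L\tau$, and $w(t)=0$ afterwards. Assumption 1 holds. The functions $\tilde x(t)=x(\tau t)$ and $\tilde v(t)=v(\tau t)$ satisfy
$$
\dot{\tilde x}=-\tau\tilde x+B_\tau\tilde v+\omega\qquad\text{on }[0,2L].
$$
If $\xi$ solves (18) with input $\tilde v$, then
$$
\frac d{dt}(\tilde x-\xi)=-\tau(\tilde x-\xi)-\tau\xi+(B_\tau-B_0)\tilde v .
$$
On $[0,2L]$, $\xi$ is bounded uniformly over all inputs and all disturbances in the finite set. Thus $\|\tilde x-\xi\|_\infty\le K\tau$, where $K$ depends only on $n$ and $L$.

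The planner's input, followed by $v=0$, keeps $\|x\|_\infty\le1+K\tau$. Rescaling time preserves causality, so every causal controller has $W(x)\ge2(c'-K\tau)$ for some disturbance. Choose $\tau$ so small that $(c'-K\tau)/(1+K\tau)\ge c$. Dividing $B$ and $w$ by $1+K\tau$ divides every trajectory by that number and proves both claims. ∎

### 4.3 The Exact Ratios

**Theorem 5.** In the sense of Definition 1, that is, over $B\in\mathcal B_n$ and under Assumption 1, the smallest achievable ratios are as follows.

1. Against $\operatorname{OPT}$, the ratio is $n$ for decentralized, broadcast and causal controllers alike.
2. Against $\Gamma$, the ratio is $1$ for broadcast and causal controllers, and $n$ for decentralized controllers.

*Proof.* Theorem 3 with $N=n$ and $\varepsilon=\delta/(2n)$ achieves the ratio $n$ against $\operatorname{OPT}$ without communication. Theorem 4 excludes every smaller ratio for all causal controllers. This proves part 1.

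For part 2, use (7). Theorem 1 gives
$$
W(x)\le(1+1/\beta)\big(\Gamma(w)+C\varepsilon\big)+\varepsilon. \tag{21}
$$
Every ratio above $1$ is therefore achieved. To attain $1$ itself, we remove the factor $1+1/\beta$ by a small change in the broadcast. Fix $b>0$, and let $r=-\theta$ be the least nonnegative number with $\sum_i[q_i-r]_+\le b$. Then $\max_iq_i\le r+b$. Write $[q_i-r]_+=\max_{0\le p_i\le1}p_i(q_i-r)$. Since a linear function attains its maximum over $P=[0,1]^n$ at a vertex, and every nonzero vertex has $\mathbf 1^Tp\ge1$, we get
$$
r=\max\Big(0,\ \max_{p\in P_1}\frac{p^Tq-b}{\mathbf 1^Tp}\Big),\qquad P_1=\{p\in P:\mathbf 1^Tp\ge1\}.
$$
In particular $r$ is Lipschitz, so the law $u_i=1+2(\theta-x_i)/\varepsilon$ remains well posed.

Define $\mu,f,C$ as in Section 3.1 with $\alpha=1$. Take $\varepsilon$ so small that $2f(\mu(p))\le2(n+1)C\varepsilon\le b/2$ on $P$ and $2(C+1)\chi n\varepsilon<b/2$. Let $\Psi$ be the least nonnegative number such that
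$$
\max_{p\in P}\big[p^T(q-\Psi\mathbf 1)+2f(\mu(p))\big]\le b .
$$
Thus $\Psi\ge r$. Also, $\Psi$ is the supremum of zero and the affine functions $(p^Tq+2f(\mu(p))-b)/\mathbf 1^Tp$ for $p\in P\setminus\{0\}$, so it is Lipschitz.

Suppose $\Psi>0$. The maximum above then equals $b$. Let $p$ attain it, and put $z=q-\Psi\mathbf 1$, $\mu=\mu(p)$ and $s=-2f'(\mu)/\chi$. By (9) and $\chi\ge1$, we have $s=2\varepsilon((1+n)/\mu)^{\chi+1}+2\varepsilon/\chi\le2(C+1)\varepsilon$. As in Lemma 1, $p$ maximizes $p'^Tz-s\nu(p')$ over $P$. The maximal value is at least $b/2-s\chi n>0$. This function is positively homogeneous, so some $p_i$ equals $1$. Hence $\mu\le1+\mathbf 1^Tp\le2\,\mathbf 1^Tp$, and
$$
r\le\Psi\le r+\frac{2f(\mu)}{\mathbf 1^Tp}\le r+\frac{4f(\mu)}{\mu}.
$$
The sign argument of Lemma 1 needs $s>\Psi-r+\varepsilon$. To secure this, we use in the present construction the function $f$ with exponent $2\chi+1$ in place of $\chi+1$. We correspondingly take $C=2(1+n)^{2\chi+1}$ in the two smallness conditions on $\varepsilon$. With $R=(1+n)/\mu$, this choice gives
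$$
\frac{f(\mu)}\mu=\varepsilon\big(R^{2\chi+1}-1\big),\qquad
s=4\varepsilon R^{2\chi+1}+\frac{2\varepsilon}\chi .
$$
The function $f$ is still convex, and $f/\mu\le C\varepsilon$ and $s\le2(C+1)\varepsilon$ still hold, so the preceding steps apply. In addition, $s>4f(\mu)/\mu+\varepsilon$. The two cases of Lemma 1 now show that $v$ maximizes $p^TBv$ over $V$. Since $p^Tq-\Psi\mathbf 1^Tp=b-2f(\mu)\ge0$, we obtain
$$
\dot\Psi=\frac{p^T\dot q}{\mathbf 1^Tp}\le-\Psi+\gamma(w)\qquad\text{whenever }\Psi>0.
$$
At $x(0)=0$ we have $\Psi=0$, so $\Psi\le\Gamma(w)$ for all time. The proof of (13) uses only $\theta\le0$. Therefore $W(x)\le\Gamma(w)+b+\varepsilon$, and the ratio $1$ is achieved.

No controller achieves less. For constant $w$, every trajectory from zero has the form $x(t)=(1-e^{-t})(B\bar v(t)+w)$ with $\bar v(t)\in V$. Hence $W(x)\ge\gamma(w)$. The disturbances $w=-k\mathbf 1$ with $k$ large satisfy Assumption 1 and have arbitrarily large $\gamma(w)$.

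It remains to treat decentralized controllers against $\Gamma$. Letting $\varepsilon\to0$ and then $\beta\to\infty$ in (21) shows that $\operatorname{OPT}\le\Gamma$. Theorem 3 therefore achieves the ratio $n$.

Conversely, suppose that a decentralized controller for $B_0$ guarantees $W(x)\le c\,\Gamma(w)+\delta$. For $w=0$ it keeps $\|x\|_\infty\le\delta$. Now take $w=-2ne_n$. The loops of the first $n-1$ agents are unchanged, so they still have $|x_i|\le\delta$. The input $(-1,\dots,-1,1)^T$ gives $B_0v+w=-\mathbf 1$, so $\Gamma(w)\le1$. However,
$$
\frac d{dt}\mathbf 1^Tx=-\mathbf 1^Tx+nv_n-2n\le-\mathbf 1^Tx-n .
$$
It follows that $n-(n-1)\delta\le W(x)\le c+\delta$. Letting $\delta\to0$ gives $c\ge n$. ∎

If $\sup_t\|x(t)\|_\infty$ replaces the width for both controller and planner, Theorems 3 and 4 place the optimal ratio against hindsight between $n$ and $2n$. We have not determined its exact value for that cost.

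### 4.4 When Forecasts Are of Little Use

The disturbances in Theorem 4 are fast, and they keep changing which agents are constrained. The next lemma identifies two situations without such a gap.

**Lemma 3.** Let $B$ be a nonsingular M-matrix, and let $x^*$ be the trajectory of (1) from zero under any input.

1. If $\gamma(w(0))=0$ and $w$ is $\ell$-Lipschitz in the infinity norm, then $\gamma(w(t))\le\|x^*(t)\|_\infty+\ell$ for all $t$. In particular, $\Gamma(w)\le\operatorname{OPT}(w)+\ell$.
2. If one agent $k$ satisfies $\gamma(w(t))=-(M_kw(t)+1)/m_k$ throughout $[0,T]$, then $\min_ix_i^*(t)\le-\rho(t)$ throughout $[0,T]$.

*Proof.* For part 1, extend $w$ and the input to negative times by the constants $w(0)$ and $-Mw(0)\in V$. Then $x^*(t)=B\bar v+\bar w$, where bars denote averages over $(-\infty,t]$ with density $e^{-(t-t')}$. We have $\bar v\in V$ and $\|\bar w-w(t)\|_\infty\le\ell$, which proves the claim.

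For part 2, (15) gives $\dot y_k\le-y_k-\gamma(w)$ for $y_k=M_kx^*/m_k$. Thus $\min_ix_i^*\le y_k\le-\rho$. ∎

The formula in part 2 is the equilibrium cost found in [1] when agent $k$ suffers most from the shortage. As long as that agent stays the same, Theorem 1 matches every planner's largest deficit at every instant, up to the errors set by $\beta$ and $\varepsilon$.

## 5. Numerical Example

We evaluate the bounds from closed-form expressions on the network of [1]. Let $n=250$ and $B=\operatorname{diag}(d_i)(1.2nI-\mathbf 1\mathbf 1^T)$, with the $d_i$ evenly spaced from $0.5$ to $1.5$. Take $w(t)=g(t)\mathbf 1$, where $g(t)=125\sin(t/(2\pi))$. Condition (14) holds at all times, and $\eta_i=1.5/d_i$ gives $\eta^TB>0$. Inverting $B$ yields
$$
m_i=\frac1{1.2n}\Big(\frac1{d_i}+\frac5n\sum_j\frac1{d_j}\Big),\qquad
\gamma(g\mathbf 1)=\Big[|g|-\frac1{m_1}\Big]_+,\qquad \frac1{m_1}\approx40.01 .
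$$
For any input, (15) gives $\dot y_1\ge-y_1+g-1/m_1$. Even a planner with a perfect forecast therefore has
$$
\sup_t\|x(t)\|_\infty\ge\frac{125}{\sqrt{1+(2\pi)^{-2}}}-\frac1{m_1}\approx83.4 .
$$
Evaluating (4) also gives $\sup_t\rho(t)\approx83.4$. As $\varepsilon\to0$, the controller of Theorem 2 thus matches the best possible peak to the displayed accuracy. The coefficient of $\varepsilon$ in that theorem is about $1.4\cdot10^4$ here, so certifying this accuracy requires high gains.

## 6. Conclusion

We have determined the exact worst-case ratios for transient fairness in column diagonally dominant networks under Assumption 1, with the band width as cost and an arbitrarily small additive error. One broadcast scalar turns the fair equilibrium cost into a guarantee that holds at all times. Against a planner who knows the future, no deterministic causal controller improves on the factor $n$ attained without coordination. The gap to the planner is small for slow disturbances that start from a rejectable value, and for shortages with a fixed bottleneck.

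The two optimal ratios are attained by different controllers, and it remains open whether one controller can attain both. Other open problems are to reduce the gains needed for a given accuracy, and to find the ratios for nonlinear hydraulics and for agents with different time constants.

## References

[1] F. Agner, P. Kergus, A. Rantzer, S. Tarbouriech and L. Zaccarian, "Anti-windup coordination strategy around a fair equilibrium in resource sharing networks," *IEEE Control Systems Letters*, 2023. arXiv:2304.00915.

[2] F. Agner, J. Hansson, P. Kergus, A. Rantzer, S. Tarbouriech and L. Zaccarian, "Decentralized PI-control and anti-windup in resource sharing networks," arXiv:2311.00433.

[3] F. Agner and A. Rantzer, "On PI-control in capacity-limited networks," arXiv:2411.14077.

[4] A. Bar-Noy, A. Freund, S. Landa and J. Naor, "Competitive on-line switching policies," *Algorithmica*, vol. 36, 2003.

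[5] R. Fleischer and H. Koga, "Balanced scheduling toward loss-free packet queuing and delay fairness," *Algorithmica*, vol. 38, 2004.

[6] A. Miller and B. Patt-Shamir, "Buffer size for routing limited-rate adversarial traffic," arXiv:1707.03856.

[7] W. Kuszmaul and A. Westover, "The variable-processor cup game," in *Innovations in Theoretical Computer Science*, 2021.

[8] W. Kuszmaul and S. Narayanan, "Optimal time-backlog tradeoffs for the variable-processor cup game," arXiv:2205.01722.

[9] J. M. Harrison and M. I. Reiman, "Reflected Brownian motion on an orthant," *Annals of Probability*, vol. 9, 1981.

[10] H. Chen and D. D. Yao, *Fundamentals of Queueing Networks*. Springer, 2001.

[11] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports*, vol. 35, 1991.
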